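# Robust Halpern Iteration without Multilevel Monte Carlo: A Short Sample Complexity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roch, Atia and Wang introduced Robust Halpern Iteration (RHI) for robust average-reward reinforcement learning. They state a sample bound for a black-box sampling oracle, and use a $K$-order multilevel Monte Carlo (MLMC) estimator to derive the bound $\tilde O(SA\mathcal H^2\varepsilon^{-2-o(1)})$ for KL and $\chi^2$ uncertainty sets. We give a short proof of both guarantees and remove the $o(1)$. We first add a clipping step to RHI, without which the black-box statement is false. We then estimate the moments in the dual formula for the worst-case expectation. These are linear in the nominal kernel, so there is no bias to cancel and MLMC is not needed.

## 1. Introduction

A policy trained in a simulator may have to run for a long time under dynamics that differ from the simulated ones. Robust average-reward reinforcement learning (RL) models this by maximizing the long-run reward against the worst kernel in an uncertainty set. The statistical difficulty is that samples come from the nominal kernel, while the worst case depends nonlinearly on that kernel.

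Roch, Atia and Wang [RAW] approach the problem in two stages. Their Theorem 4.5 analyzes RHI given a Lipschitz oracle with small bias. Their Theorems 5.3 and 5.4 treat KL and $\chi^2$ sets by expanding the bias of a plug-in estimator to high order and cancelling it across levels. Our contributions are as follows.

**One deterministic lemma for RHI.** Each increment of the robust Bellman operator lies in an interval known to the learner. After clipping to this interval, any uniformly accurate sequence of estimates produces small steps and a near-optimal policy. The black-box theorem follows from this and Hoeffding's lemma.

**A sampling routine with no bias analysis.** We keep running estimates of the dual moments and apply the nonlinear part of the dual formula afterwards. One martingale estimate covers both divergences. This removes the bias expansion, the extrapolation weights, the tuning of $K$, the lower bound on the KL dual variable, and the variance assumption for $\chi^2$.

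**Sample complexity of order $\varepsilon^{-2}$.** We obtain $\tilde O((1+\rho)SA\mathcal H^2\varepsilon^{-2})$ for $\chi^2$ balls of radius $\rho$. For KL balls we obtain $\tilde O(p_\wedge^{-1}SA\mathcal H^2\varepsilon^{-2})$, where $p_\wedge$ is the smallest positive nominal transition probability. Removing the $o(1)$ was left open in [RAW].

Our statements differ from the original ones in three ways.

1. We add the clip. Appendix D.1 gives an admissible oracle for which unclipped RHI uses $\Omega(\varepsilon^{-4})$ samples.
2. Our KL bound displays its dependence on the kernel, which in [RAW] sits in the constants of Appendix F. Appendix D.2 shows that such a dependence is unavoidable.
3. We prove the KL and $\chi^2$ sample bounds with our own sampling routine, and do not prove the auxiliary claims about the MLMC estimator. Our routine builds no transition model, but it uses more memory (Section 7).

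## 2. Preliminaries and Problem Formulation

**Robust MDPs.** There are $S$ states and $A$ actions, with known rewards $r(s,a)\in[0,1]$. Each pair has a nominal next-state distribution $p_{s,a}$ and an uncertainty set $\mathcal P_{s,a}$. Let $\mathcal P=\prod_{s,a}\mathcal P_{s,a}$. For a stationary policy $\pi$ and a kernel $P$, let $g_P^\pi$ be the gain and $h_P^\pi$ the bias (a Cesàro sum if the chain is periodic). Put
$$g^\pi_{\mathcal P}=\min_{P\in\mathcal P}g^\pi_P,\qquad g^*_{\mathcal P}=\max_\pi g^\pi_{\mathcal P},\qquad \mathrm{sp}(x)=\max x-\min x .$$
As in [RAW], $\mathcal H$ is the largest value of $\mathrm{sp}(h_P^\pi)$ over robust optimal policies $\pi$ and their worst-case kernels $P$, with the convention $\mathcal H\ge1$.

Write $qh=\sum_s q(s)h(s)$, and define
$$\sigma_{s,a}(h)=\min_{q\in\mathcal P_{s,a}}qh,\qquad Q_{\max}(s)=\max_aQ(s,a),\qquad \mathcal TQ=r+\sigma(Q_{\max}).$$
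Since $\sigma_{s,a}$ is monotone and commutes with adding constants,
$$\min(h-h')\le\sigma_{s,a}(h)-\sigma_{s,a}(h')\le\max(h-h').\tag{1}$$
The map $Q\mapsto Q_{\max}$ has the same two properties. Hence both it and $\mathcal T$ are nonexpansive in span.

**Problem formulation.** The learner can draw independent samples from each $p_{s,a}$. Given $\varepsilon,\delta\in(0,1)$, it must find, with probability at least $1-\delta$, a policy with $g^*_{\mathcal P}-g^\pi_{\mathcal P}\le\varepsilon$ at every state. Throughout, $\eta=\varepsilon/16$, and $\tilde O$ hides logarithmic factors.

## 3. The Robust Bellman Equation

We work under the assumption of [RAW].

**Assumption 3.1.** Each $\mathcal P_{s,a}$ is compact, and every stationary policy induces an irreducible chain under every $P\in\mathcal P$.

The next two facts are standard (see [Put] for the non-robust case). Appendix A proves them.

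**Lemma 3.2.** Under Assumption 3.1:

1. If $\pi$ is greedy for $Q$, then $\min(\mathcal TQ-Q)\le g^\pi_{\mathcal P}\le g^*_{\mathcal P}\le\max(\mathcal TQ-Q)$.
2. There is $Q^*$ such that $\mathcal TQ^*-Q^*$ is constant and $\mathrm{sp}(Q^*)\le2\mathcal H$.

## 4. Robust Halpern Iteration with Clipping

### 4.1 The Difficulty and Its Resolution

Halpern iteration can accumulate errors: an error of size $\eta$ at each step may leave a residual of order $k\eta$ after $k$ steps. The non-robust analysis of [LBC] avoids this because its operator estimates $T_k$ satisfy
$$\mathrm{sp}(T_k-T_{k-1})\le\mathrm{sp}(Q_k-Q_{k-1})\tag{2}$$
on every sample path. An oracle with Lipschitz constant above one need not satisfy (2). We enforce it by clipping to the interval in (1). Below, $\mathrm{clip}(\cdot\,;I)$ projects each coordinate onto the interval $I$.

**Algorithm 1 (RHI with clipping).** Set $Q_0=0$, $h_0=0$ and $T_0=E_0=r$. For $k=1,\dots,n$:

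1. Set $Q_k=\frac{k}{k+2}T_{k-1}-z_k$, where $z_k$ is a normalizing scalar specified by the sampling routine.
2. Set $h_k=(Q_k)_{\max}$, $d_k=h_k-h_{k-1}$ and $w_k=\mathrm{sp}(d_k)$.
3. Obtain an estimate $E_k$ of $\mathcal TQ_k$ from the sampling routine.
4. Set $T_k=T_{k-1}+\mathrm{clip}\big(E_k-T_{k-1};[\min d_k,\max d_k]\big)$.

Return a greedy policy for $Q_n$.

Call step $k$ *accurate* if $\|E_k-\mathcal TQ_k\|_\infty\le3\eta$.

**Lemma 4.1.** Let Assumption 3.1 hold, let $n\ge128\mathcal H/\varepsilon$, and let $1\le k\le n$. If all steps before $k$ are accurate, then
$$w_k\le\frac{n\varepsilon}{k+2}.$$
If all steps before $n$ are accurate, the returned policy is $\varepsilon$-optimal.

### 4.2 RHI with a Black-Box Oracle

Fix a state $s_0$ and choose $z_k$ so that $h_k(s_0)=0$. Using fresh i.i.d. seeds $\omega_{k,i}$, the oracle of [RAW] returns
$$D_k(s,a)=\frac1{m_k}\sum_{i=1}^{m_k}\big(F_{s,a}(h_k;\omega_{k,i})-F_{s,a}(h_{k-1};\omega_{k,i})\big).$$
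We set $E_k=E_{k-1}+D_k$. Without the clip we would have $T_k=E_k$, which is the original RHI. Let $\mathcal F_k$ denote the history through step $k$.

**Assumption 4.2** ([RAW, Assumption 4.3]). There are constants $L_{\rm rs}\ge1$, $b_{\rm rs}$, $C_{\rm rs}$ and a deterministic operator $\overline{\mathcal T}$ such that:

1. $|F_{s,a}(h;\omega)-F_{s,a}(h';\omega)|\le L_{\rm rs}\,\mathrm{sp}(h-h')$ whenever $h(s_0)=h'(s_0)$;
2. $\mathbb E[D_k\mid\mathcal F_{k-1}]=\overline{\mathcal T}Q_k-\overline{\mathcal T}Q_{k-1}$;
3. $\|\overline{\mathcal T}Q-\mathcal TQ\|_\infty\le b_{\rm rs}$ for all $Q$;
4. one evaluation of $F_{s,a}$ costs at most $C_{\rm rs}$ samples.

We keep the batch sizes of [RAW, Appendix E]:
$$m_k=\max\Big\{1,\Big\lceil\frac{\alpha c_kL_{\rm rs}^2w_k^2}{\eta^2}\Big\rceil\Big\},\qquad c_k=5(k+2)\ln^2(k+2),\qquad\alpha=\ln\frac{2SA(n+1)}\delta .$$

**Theorem 4.3 (Black-box oracle).** Let Assumptions 3.1 and 4.2 hold with $b_{\rm rs}\le\varepsilon/16$, and let $n\ge128\mathcal H/\varepsilon$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy using $O(SA\,C_{\rm rs}L_{\rm rs}^2\,\alpha n^2\ln^3n)$ samples. For $n=O(\mathcal H/\varepsilon)$, this is
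$$\tilde O\big(SA\,L_{\rm rs}^2\,\mathcal H^2\varepsilon^{-2}\,C_{\rm rs}\big).$$

Lemma 4.1 and Theorem 4.3 are proved in Appendix B.

## 5. Design of the Sampling Routine: Dual Moments

Now let $\mathcal P_{s,a}=\{q\ll p_{s,a}:D(q\|p_{s,a})\le\rho\}$ with $\rho>0$. Here $D$ is either the KL divergence or $\chi^2(q\|p)=\sum(q-p)^2/p$.

### 5.1 Tracking the Moments

Both worst-case expectations have a one-dimensional dual of the form
$$\sigma_{s,a}(h)=\sup_t\ \Psi_t\big(p_{s,a}\,\phi_t(h)\big),\tag{3}$$
where $\phi_t$ acts coordinatewise. The ingredients are listed below; see [Iye] for KL and [DN, Lemma 1] for $\chi^2$. The last column defines a constant used in the batch sizes.

| | Range of $t$ | $\phi_t(x)$ | $\Psi_t(\theta)$ | $\Gamma$ |
|---|---|---|---|---|
| KL | $t>0$ | $e^{-x/t}$ | $-t\ln\theta-t\rho$ | $(1+\rho)^2/p_\wedge$ |
| $\chi^2$ | $t\in\mathbb R$ | $(t-x)_+^2$ | $t-\sqrt{(1+\rho)\theta}$ | $1+\rho$ |

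A single sample gives an unbiased estimate of an increment of the moment $p_{s,a}\phi_t(h)$. The remaining issue is that $\Psi_t$ is steep near zero, so errors must be small compared with the current moment. We therefore normalize $h_k$ to decrease with $k$. The moments then increase, and all past noise is controlled by the current moment.

Put $W=n\varepsilon\ln n$. Let $G$ be the grid
$$G=\Big\{\frac{i\eta}\rho:1\le i\le\Big\lceil \frac W\eta\Big\rceil\Big\}\ \ \text{(KL)},\qquad G=(-W+\eta\mathbb Z)\cap\Big[-W,\frac W{\sqrt{1+\rho}-1}\Big]\ \ (\chi^2).$$
Set
$$\xi=\frac{\eta}{8W\sqrt\Gamma},\qquad\ell=\ln\frac{2SA|G|\lceil1/\xi\rceil}\delta,\qquad N=\frac\ell{\xi^2}=2^{14}\,\Gamma\ell\,n^2\ln^2n .$$

**Algorithm 2 (Dual-moment sampling).** For each $(s,a)$ and $t\in G$, start from $\hat\theta_0(s,a,t)=\phi_t(0)$. At step $k$:

1. Choose $z_k$ so that $\max d_k=0$. Abort if $w_1+\dots+w_k>W$.
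2. For each $(s,a)$, draw $m_k=1+\lfloor Nw_k/W\rfloor$ fresh states $X_i\sim p_{s,a}$. For all $t\in G$, set
$$\hat\theta_k(s,a,t)=\hat\theta_{k-1}(s,a,t)+\frac1{m_k}\sum_{i=1}^{m_k}\big[\phi_t(h_k(X_i))-\phi_t(h_{k-1}(X_i))\big].$$
3. Return $E_k(s,a)=r(s,a)+\max_{t\in G}\Psi_t\big(\hat\theta_k(s,a,t)\big)$.

At every completed step, $0=h_0\ge h_1\ge\dots\ge h_k\ge-W$. Since $\phi_t$ is nonincreasing, $\hat\theta_k\ge\phi_t(0)$, so step 3 is well defined.

**Lemma 5.1.** With probability at least $1-\delta$, every completed step is accurate.

The proof is in Appendix C.

### 5.2 Sample Complexity for KL and $\chi^2$ Sets

**Theorem 5.2.** Let Assumption 3.1 hold and let $n\ge128\mathcal H/\varepsilon$. Algorithm 1 with Algorithm 2 draws at most $SA(N+n)$ samples and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. For $n=O(\mathcal H/\varepsilon)$, the number of samples is
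$$\tilde O\big(\Gamma\,SA\,\mathcal H^2\varepsilon^{-2}\big).$$

*Proof.* The abort rule gives $\sum_km_k\le n+N$. Work on the event of Lemma 5.1. If the steps before $k$ have been completed, Lemma 4.1 gives
$$\sum_{j\le k}w_j\le n\varepsilon\sum_{j=1}^n\frac1{j+2}\le W,$$
so step $k$ is completed too. Thus all steps are completed and accurate, and Lemma 4.1 gives $\varepsilon$-optimality. ∎

**Remark 5.3.** A KL ball of radius $\ln(1/p_\wedge)$ already contains every $q\ll p_{s,a}$. We may therefore cap $\rho$ at $\ln(2/p_\wedge)$, so that $\Gamma=\tilde O(1/p_\wedge)$. Any positive lower bound can be used in place of $p_\wedge$. The radius may also depend on $(s,a)$: give each pair its own grid, and use the largest $\Gamma$ and $|G|$.

## 6. Related Works and Comparison

### 6.1 Comparison with Prior Results

| Work | Builds a model | Uncertainty set | Samples, up to logarithms |
|---|---|---|---|
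| [LBC] | No | None | $SA\mathcal H^2\varepsilon^{-2}$ |
| [LCS] | Yes | KL and $\chi^2$ of small radius, among others | $p_\wedge^{-2}SA\mathcal H^2\varepsilon^{-2}$ |
| [RAW] | No | KL, $\chi^2$ | $SA\mathcal H^2\varepsilon^{-2-o(1)}$, kernel-dependent constants |
| Theorem 5.2 | No | KL | $p_\wedge^{-1}SA\mathcal H^2\varepsilon^{-2}$ |
| Theorem 5.2 | No | $\chi^2$ | $(1+\rho)SA\mathcal H^2\varepsilon^{-2}$ |

The first two rows hold under weak communication. For total variation sets, minimax rates are obtained by plug-in methods in [YCC].

RHI, the oracle model and the use of a dual grid come from [RAW], which builds on [LBC]. Once (2) is available, our two inductions in Lemma 4.1 are a condensed form of those in [LBC] and [SS]. The concentration step in Theorem 4.3 also follows [LBC]. What we add is the clipping argument and the analysis of Section 5.

### 6.2 Other Related Work

Recursive estimation of differences goes back to [NLST]. It is combined with monotone iterates and Freedman's inequality for discounted MDPs in [JKSW]. Tracking dual moments in place of MLMC appears in [LMBZZ], through multi-timescale stochastic approximation for discounted problems.

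Diakonikolas [Dia] clips stochastic differences at the Lipschitz scale in a Halpern method with an unbiased oracle. Our clip acts on the gap $E_k-T_{k-1}$, so whatever is cut off is carried to later steps. Lee [Lee] limits error accumulation differently, by passing to the dual Halpern iteration.

## 7. Conclusion

The sample bounds for RHI follow from one deterministic lemma and a martingale estimate for each sampling routine. Estimating dual moments makes MLMC unnecessary and gives the exponent $2$ exactly.

**Limitations and future work.** Algorithm 2 discards each sample after use and stores no transition counts, so it is model-free in the sense of [RAW]. However, it keeps $|G|$ numbers per state-action pair, which is $\tilde O(\mathcal H/\varepsilon)$ for fixed $\rho$. The black-box scheme keeps $O(1)$. We do not know whether Theorem 5.2 holds with $O(SA)$ memory. As in the original theorems, choosing $n$ requires an upper bound on $\mathcal H$.

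## A. Proof of Lemma 3.2

For a vector $h$, let $P^h\in\mathcal P$ be a kernel whose rows attain the minima $\sigma_{s,a}(h)$.

**Part 1.** Let $h=Q_{\max}$. The quantity $r(s,a)+P_{s,a}h-h(s)$ is at least $(\mathcal TQ-Q)(s,a)$ when $a=\pi(s)$, for every $P\in\mathcal P$. It is at most $(\mathcal TQ-Q)(s,a)$ when $P=P^h$, for every $a$. Average these inequalities along a trajectory, where the $h$ terms telescope in expectation. The first gives the lower bound for $\pi$, and the second gives the upper bound for every policy.

**Part 2.** For $\gamma\in(0,1)$, let $V_\gamma$ be the fixed point of the contraction $V\mapsto(r+\gamma\sigma(V))_{\max}$. Then $0\le V_\gamma\le1/(1-\gamma)$. Maximizing actions $\pi$ and minimizing rows give a transition matrix $K$ with
$$\|V_\gamma-KV_\gamma\|_\infty=\|r_\pi-(1-\gamma)KV_\gamma\|_\infty\le1 .$$
The matrices induced by deterministic policies and kernels in $\mathcal P$ form a compact set. By irreducibility, each fixes only constant vectors. So there is $c>0$ with $\|v-Kv\|_\infty\ge c\,\mathrm{sp}(v)$ for all such $K$ and all $v$. Hence $\mathrm{sp}(V_\gamma)\le1/c$.

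Along a subsequence $\gamma\to1$, we therefore have $V_\gamma-V_\gamma(s_0)\to h^*$ and $(1-\gamma)V_\gamma(s_0)\to g$, where
$$h^*+g=(r+\sigma(h^*))_{\max}.$$
Put $Q^*=r+\sigma(h^*)-g$, so that $Q^*_{\max}=h^*$ and $\mathcal TQ^*=Q^*+g$. By Part 1, a greedy policy $\pi^*$ for $Q^*$ is optimal, with robust gain $g$.

Under $P=P^{h^*}$ we have $h^*+g=r_{\pi^*}+P_{\pi^*}h^*$. Thus $P$ is a worst-case kernel for $\pi^*$, and by irreducibility $h^*$ equals $h_P^{\pi^*}$ up to a constant. Hence $\mathrm{sp}(Q^*)\le1+\mathrm{sp}(h^*)\le2\mathcal H$. ∎

## B. Analysis of RHI

### B.1 Proof of Lemma 4.1

Inequality (2) holds by construction. The scalars $z_j$ do not affect spans.

**Clipping preserves accuracy.** We claim that $\|T_j-\mathcal TQ_j\|_\infty\le3\eta$ for $j<k$. This holds for $j=0$. For $j\ge1$, each coordinate of $T_j$ is the projection of that of $E_j$ onto an interval. By (1), the interval contains the corresponding coordinate of
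$$Y=\mathcal TQ_j+(T_{j-1}-\mathcal TQ_{j-1}).$$
So $T_j$ lies coordinatewise between $E_j$ and $Y$. Both are within $3\eta$ of $\mathcal TQ_j$, by accuracy and by induction respectively. This proves the claim, and gives $\mathrm{sp}(T_j-\mathcal TQ_j)\le6\eta$.

**The iterates stay bounded.** Let $e_j=\mathrm{sp}(Q_j-Q^*)$. For $j<k$, nonexpansiveness gives $\mathrm{sp}(T_j-Q^*)\le e_j+6\eta$, and so
$$e_{j+1}\le\frac2{j+3}\,2\mathcal H+\frac{j+1}{j+3}(e_j+6\eta).$$
By induction, $e_j\le2\mathcal H+2j\eta$. Since $4\mathcal H\le n\eta/2$,
$$\mathrm{sp}(T_j)\le4\mathcal H+2(j+3)\eta\le M:=\tfrac52(n+2)\eta\qquad(j<k).$$

**The steps decay.** We show that $\mathrm{sp}(Q_j-Q_{j-1})\le2M/(j+2)$ for $1\le j\le k$. For $j=1$, the left side is $\mathrm{sp}(T_0)/3\le M/3$. Up to an additive constant,
$$Q_{j+1}-Q_j=\frac j{j+2}(T_j-T_{j-1})+\frac{2}{(j+2)(j+3)}T_j .$$
By (2) and induction, the span of this vector is at most
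$$\frac{2M}{j+2}\Big(\frac j{j+2}+\frac1{j+3}\Big)\le\frac{2M}{j+3}.$$
In particular, $w_k\le2M/(k+2)\le n\varepsilon/(k+2)$.

**The residual is small.** Take $k=n$. Up to an additive constant,
$$\mathcal TQ_n-Q_n=(\mathcal TQ_n-\mathcal TQ_{n-1})+(\mathcal TQ_{n-1}-T_{n-1})+\frac2{n+2}T_{n-1}.$$
Its span is at most $5\eta+6\eta+5\eta=\varepsilon$. Lemma 3.2(1) finishes the proof. ∎

### B.2 Proof of Theorem 4.3

Let $Z_k=D_k-\mathbb E[D_k\mid\mathcal F_{k-1}]$. Given $\mathcal F_{k-1}$, each coordinate of $D_k$ averages $m_k$ independent terms bounded in absolute value by $L_{\rm rs}w_k$. Hoeffding's lemma gives
$$\mathbb E\big[e^{\lambda Z_k(s,a)}\mid\mathcal F_{k-1}\big]\le\exp\frac{\lambda^2L_{\rm rs}^2w_k^2}{2m_k}\le\exp\frac{\lambda^2\eta^2}{2\alpha c_k}.$$
Since $\sum_{k\ge1}1/c_k\le1/(5\ln2)<1/2$, the Chernoff bound yields $\mathbb P\big(|\sum_{j\le k}Z_j(s,a)|>\eta\big)\le2e^{-\alpha}$. So with probability at least $1-\delta$, all these partial sums lie in $[-\eta,\eta]$. Telescoping gives
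$$E_k-\mathcal TQ_k=\sum_{j\le k}Z_j+(\overline{\mathcal T}Q_k-\mathcal TQ_k)-(\overline{\mathcal T}Q_0-\mathcal TQ_0),$$
so on this event every step is accurate. By Lemma 4.1, the policy is $\varepsilon$-optimal and
$$\sum_{k=1}^nm_k\le n+256\,\alpha L_{\rm rs}^2n^2\sum_{k=1}^n\frac{c_k}{(k+2)^2}=O(\alpha L_{\rm rs}^2n^2\ln^3n).$$
Multiplying by $2SA\,C_{\rm rs}$ bounds the number of samples. ∎

## C. Proof of Lemma 5.1

We show that the grid contributes an error of at most $\eta$, and sampling at most $2\eta$. Fix $(s,a)$ and write $p=p_{s,a}$.

### C.1 Grid error

For $-W\le h\le0$, let $f(t)=\Psi_t(p\,\phi_t(h))$. We check that $\sup_t f(t)\le\max_Gf+\eta$.

For KL, $f(t)+t\rho=-t\ln(p\,e^{-h/t})$ lies in $[-W,0]$. It is nondecreasing in $t$ by the power-mean inequality. So rounding any $t\le W/\rho$ up to $G$ loses at most $\eta$. For larger $t$, we have $f(t)<-W\le f(\eta/\rho)+\eta$.

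For $\chi^2$, $f(t)-t$ is nonincreasing. So within the interval defining $G$, rounding $t$ down to $G$ loses at most $\eta$. Outside that interval $f(t)\le-W=f(-W)$, because $f(t)=t$ for $t\le-W$ and $f(t)\le(1-\sqrt{1+\rho})\,t$ for $t\ge0$.

### C.2 Sampling error

We use Freedman's inequality [Fre]. If a martingale starts at zero, has increments bounded in absolute value by $c$, and has total conditional variance at most $V$, then the probability that it ever leaves $[-x,x]$ is at most $2\exp\big(-x^2/(2V+2cx/3)\big)$.

Fix $t\in G$. Put $u=\xi W=\eta/(8\sqrt\Gamma)$, $\theta_k=p\,\phi_t(h_k)$ and $\psi_k=-\phi_t'(h_k)$. Since $\phi_t$ is convex and nonincreasing, and $h_k\le h_{k-1}\le h_k+w_k$,
$$0\le\phi_t(h_k)-\phi_t(h_{k-1})\le w_k\psi_k.\tag{4}$$

**The scale of the noise.** Define
$$v_k=\frac{\theta_k}{t\sqrt{p_\wedge}}\ \ \text{(KL)},\qquad v_k=2\big(\sqrt{\theta_k}+u\big)\ \ (\chi^2).$$
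This sequence is nondecreasing, $v_0$ is deterministic, and $v_k$ is determined before batch $k$ is drawn. With norms taken in $L^2(p)$ and $L^\infty(p)$,
$$\|\psi_k\|_2\le v_k,\qquad\xi\|\psi_k\|_\infty\le v_k,\qquad v_k\le2^{1/\xi}v_0.\tag{5}$$

- For KL, $p\psi_k=\theta_k/t$. Hence $\|\psi_k\|_\infty\le\theta_k/(tp_\wedge)$ and $\|\psi_k\|_2^2\le\|\psi_k\|_\infty\,p\psi_k\le v_k^2$. Also $\xi\le\sqrt{p_\wedge}$, and $v_k/v_0=\theta_k\le e^{\rho W/\eta}\le2^{1/\xi}$.
- For $\chi^2$, $\psi_k=2(t-h_k)_+$ has $L^2$ norm $2\sqrt{\theta_k}$ and span at most $2W$. Hence $\|\psi_k\|_\infty\le2\sqrt{\theta_k}+2W$. Also $\xi\le1$, and $v_k\le v_0+2W\le(1+1/\xi)v_0\le2^{1/\xi}v_0$.

**Concentration.** Fix $v>0$ and reveal the samples one at a time. The error $\hat\theta_k-\theta_k$ is a sum of martingale differences, one per sample. Stop this martingale when the algorithm ends, or just before the first batch with $v_k>v$.

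Use (4), (5) and $w_k/m_k\le W/N$. The increments of the stopped martingale are bounded by $Wv/(N\xi)=uv/\ell$. Its total conditional variance is at most
$$\sum_k\frac{w_k^2v^2}{m_k}\le\frac{W^2v^2}N=\frac{(uv)^2}\ell .$$
By Freedman's inequality, it stays in $[-2uv,2uv]$ except with probability $2e^{-6\ell/5}\le2e^{-\ell}$.

Take a union bound over $(s,a)$, over $t\in G$, and over $v=2^iv_0$ with $1\le i\le\lceil1/\xi\rceil$. By (5), each interval $[v_k,2v_k]$ contains one of these values of $v$. So with probability at least $1-\delta$, for all $(s,a,t)$ and all completed steps,
$$|\hat\theta_k-\theta_k|\le4uv_k.\tag{6}$$

**Applying $\Psi_t$.** For KL, (6) and $t\ge\eta/\rho$ give
$$\Big|\frac{\hat\theta_k}{\theta_k}-1\Big|\le\frac{\eta}{2(1+\rho)t}\le\frac12 .$$
Since $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$, we get $|\Psi_t(\hat\theta_k)-\Psi_t(\theta_k)|\le\eta$.

For $\chi^2$, let $x=|\hat\theta_k^{1/2}-\theta_k^{1/2}|$. Then
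$$\tfrac12x\big(x+\theta_k^{1/2}\big)\le x\big(\hat\theta_k^{1/2}+\theta_k^{1/2}\big)=|\hat\theta_k-\theta_k|\le8u\big(u+\theta_k^{1/2}\big).$$
This forces $x\le16u$, so $|\Psi_t(\hat\theta_k)-\Psi_t(\theta_k)|\le16u\sqrt{1+\rho}=2\eta$.

Maximizing over $G$, and using (3) with C.1, gives $|E_k(s,a)-(\mathcal TQ_k)(s,a)|\le3\eta$ for every pair and every completed step. ∎

## D. Why the Statements Need Adjusting

The proofs above do not use this appendix.

### D.1 The black-box theorem fails without clipping

Let $b=\varepsilon/16$. Take one action, the deterministic cycle $s\mapsto s+1$ on $\mathbb Z/8\mathbb Z$, singleton uncertainty sets, and rewards $(r(0),\dots,r(7))=(1,1,1,1,4b,0,0,0)$. Assumption 3.1 holds, and $\mathcal H=2-2b$. Define
$$x(h)=\frac18\sum_s(-1)^sh(s),\qquad F_s(h)=h(s+1)-(-1)^s\,\mathrm{clip}\big(6x(h);[-b,b]\big),$$
where $s+1$ is the sampled next state. Since $|x(h)|\le\mathrm{sp}(h)/2$, Assumption 4.2 holds with $L_{\rm rs}=4$, $b_{\rm rs}=b$ and $C_{\rm rs}=1$.

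The original RHI has $T_k=r+F(h_k)$. So $x_k=x(h_k)$ satisfies $x_0=0$, $x_1=b/6$ and
$$x_{k+1}=\frac{k+1}{k+3}\Big(\frac b2-x_k-\mathrm{clip}(6x_k;[-b,b])\Big).$$
Suppose $k\ge1$ and $|x_k|\ge kb/6$. Then $x_{k+1}$ has the opposite sign to $x_k$, and
$$|x_{k+1}|\ge\frac{k+1}{k+3}\Big(\frac{kb}6+\frac b2\Big)=\frac{(k+1)b}6 .$$
By induction, $w_k\ge2|x_k-x_{k-1}|\ge kb/3$, so $m_k=\Omega(k^3)$. For $n\ge C\mathcal H/\varepsilon$ with any fixed $C>0$, the algorithm draws $\Omega(\varepsilon^{-4})$ samples. This contradicts the sample bound of [RAW, Theorem 4.5] as stated.

### D.2 The KL bound must depend on the kernel

Take the cycle $0\to1\to2\to0$, with reward $1$ at state $1$ and $0$ elsewhere. There are two actions, identical except at state $0$. There, one of them, unknown to the learner, jumps to state $2$ with probability $\tau=e^{-\rho/(10\varepsilon)}$. Fix $\rho$ and let $\varepsilon$ be small enough that $\tau\le10\varepsilon\le1/2$.

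A jump probability $q\ge\tau$ has KL divergence at most $q\ln(1/\tau)$ from the nominal one, with equality at $q=1$. So $q=10\varepsilon$ is admissible and $q=1$ is not. Assumption 3.1 therefore holds. The optimal gain is $1/3$, and the optimal bias span is $2/3$.

A policy that uses the faulty action with probability at least $1/2$ has robust gain at most $(1-5\varepsilon)/(3-5\varepsilon)<1/3-\varepsilon$. The learner must therefore identify that action. The two possible instances produce the same observations until a jump is seen, so success with probability $3/4$ on both requires $\Omega(1/\tau)=\Omega(1/p_\wedge)$ samples. This is exponential in $1/\varepsilon$, while $S$, $A$ and $\mathcal H$ stay bounded.
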